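\documentclass{article}

\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{indentfirst}

\theoremstyle{plain}
\newtheorem{teo}{Theorem}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{lem}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{defn}{Definition}[section]
\newtheorem{ex}{Example}[section]

\def\P{\mathbb{P}}
\def\E{\mathbb{E}}
\def\A{\mathcal{A}}
\def\occ{\operatorname{occ}}

\title{Entropy and the proportion of non-overlapping strings}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider the strings that overlap no shifted copy of themselves, also called unbordered words.
We prove that, on average over the length, they have positive probability under every stationary source of positive entropy.
No mixing condition is assumed.
For a binary source of entropy $h$, the probability of no overlap, averaged over the lengths $1,\dots,N$, is at least $ch^2$ for every $N$, with $c>0$ an absolute constant.
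Among the sources over $q$ letters with entropy at least $h$, the infimum of the lower limit of these averages is $\min\{h^2,h/\log q\}$, up to absolute constant factors.
The bounds come from a deterministic coding scheme: a word with $U$ occurrences of unbordered factors can be described with $O(\sqrt U\log q)$ bits, whatever its length.
An example shows that the average over the length cannot be dropped.
\end{abstract}
{\bf Running head} Entropy and non-overlapping strings\\
{\bf Subject class} 60G10, 60C05, 37A35, 68R15, 94A17

\section{Introduction}

Take a string of $n$ letters produced by a stationary source.
Let $S_n$ be the length of its longest proper prefix that is also a suffix.
Then $T_n=n-S_n$ is the smallest shift at which the string can be matched with a copy of itself.
This work is about the event $\{S_n=0\}$, on which the string is called \emph{non-overlapping} or \emph{unbordered}.

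Overlaps matter in the statistics of Poincar\'e recurrence because they allow the occurrences of a string to come in clusters.
They modify the parameter of the exponential law of the hitting time \cite{Ab}, and they can turn the Poisson law for the number of occurrences into a compound Poisson law \cite{HV}.
The unbordered strings are those whose occurrences are always disjoint.
One would like to know how much of the mass of a source they carry.

For independent uniform letters, $\P(S_n=0)$ converges to a positive constant.
This goes back to Nielsen \cite{Ni} and Harborth \cite{Ha}; see also \cite{HS}.
Abadi and Lambert \cite{AL} obtained the limiting law of $S_n$ for every i.i.d.\ source.
They showed that its atom at zero exceeds $(1-\max_\alpha p_\alpha)(1-\sum_\alpha p_\alpha^2)$, where the $p_\alpha<1$ are the probabilities of the letters.
Abadi, Gallo and Rada-Mora \cite{AGR} later obtained a non-degenerate limiting law for $\beta$-mixing processes with complete grammar, under conditions on the mixing coefficients.

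A second line of work asks only for positive entropy.
For an ergodic process of positive entropy over a finite alphabet, $S_n/n\to0$ almost surely \cite{STV,ACS}.
This rules out long overlaps, but it leaves open whether almost every string has a short one.
Adding up the probabilities of the short overlaps does not settle the matter, since for a source of small entropy their sum can be much larger than one.

In combinatorics on words, much is known about the longest unbordered factor of a word \cite{ES,HN,CGKK}, and unbordered factors have been enumerated in particular sequences \cite{GMS}.
We know of no earlier lower bound for their number in terms of entropy.

Our main result is such a bound.
Put $\pi_N=\frac1N\sum_{n\le N}\P(S_n=0)$.
For every stationary process of entropy $h$ over $q$ letters,
\[
\pi_N\ge c\Big(\frac{h}{\log q}\Big)^2\quad\text{for all }N,
\qquad
\liminf_{N\to\infty}\pi_N\ge c\,\min\Big\{h^2,\frac h{\log q}\Big\},
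\]
where $c>0$ is an absolute constant.
The second bound has the best possible order in $h$ and $q$ simultaneously.

Both bounds come from an argument about single words.
We show that a word with $U$ occurrences of unbordered factors can be described with $O(\sqrt U\log q)$ bits.
Thus the number of words with at most $U$ such occurrences is exponential in $\sqrt U$.
The statement resembles the theorem of Aougab and Souto \cite{AS} that the number of types of curves on a closed surface with at most $K$ self-intersections is exponential in $\sqrt K$.
See also \cite{To} for an entropy bound in that setting.
We use neither result.

The idea of the proof is the following.
We cut the word into blocks labelled $L$ or $R$, and we repeatedly merge the adjacent pairs $LR$, keeping the two labels as balanced as we can.
Suppose that the numbers of $L$-blocks and of $R$-blocks have a product much larger than $U$.
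Then the text that begins with a typical $L$-block overlaps the text that ends with a typical $R$-block, and this overlap consists of whole blocks.
So most blocks can be copied from two reference words.
The exceptional blocks are split and treated at earlier levels, where exceptions are rarer.
The reference words have few unbordered factors and are described recursively.

Section 2 fixes the notation, and Section 3 contains the results and two examples.
Section 4 develops the merging procedure, and Section 5 contains the proofs.
In Section 6 we show that a source of positive entropy can have $\P(S_n=0)=0$ for infinitely many $n$.

\section{Notation and definitions}

Unless stated otherwise, the alphabet $\A$ has $q$ letters, with $2\le q<\infty$.
Logarithms are in base $2$.
The constants $c$ and $C$, and those implied by $O(\cdot)$, are positive and absolute.

Let $w=w_1\cdots w_n$ be a word of length $|w|=n\ge1$.
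For $0\le s<e\le n$, we say that the interval $[s,e]$ \emph{spells} the word $w_{s+1}\cdots w_e$, or that it is an \emph{occurrence} of this word.
Thus the endpoints of an interval lie between letters, and two intervals are called disjoint if they share no letter.
The points $0,\dots,n-1$ are the \emph{starts} and the points $1,\dots,n$ are the \emph{ends}.
We write $\occ(z)$ for the number of occurrences of $z$ in $w$.

\begin{defn}
The \emph{overlapping function} $S_n(w)$ is the largest $j\in\{0,\dots,n-1\}$ such that the prefix and the suffix of $w$ of length $j$ are equal.
The word $w$ is \emph{unbordered} if $S_n(w)=0$.
\end{defn}

The quantity that we study is the following.

\begin{defn}
$U(w)$ is the number of intervals of $w$ that spell an unbordered word.
\end{defn}

Single letters are unbordered, so $n\le U(w)\le n(n+1)/2$.
Distinct occurrences of an unbordered word are disjoint.

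\begin{defn}
Let $a$ be a start and $b$ an end, in either order.
The \emph{link} of $(a,b)$ is the shortest non-empty word that has an occurrence starting at $a$ and an occurrence ending at $b$, if there is such a word.
The two occurrences may coincide.
\end{defn}

For a stationary process $X=(X_i)$ we write $X_1^n=X_1\cdots X_n$ and $S_n=S_n(X_1^n)$.
Its entropy is $h=\lim_n H(X_1^n)/n=\inf_n H(X_1^n)/n$, where $H$ is Shannon entropy.
Finally we put
\[
\pi_N=\frac1N\sum_{n=1}^N\P(S_n=0).
\]
By stationarity $\E\,U(X_1^N)=\sum_{n\le N}(N-n+1)\P(S_n=0)$. Hence
\begin{equation}\label{mean}
\E\,U(X_1^N)\le N^2\pi_N\le \E\,U(X_1^{2N}).
\end{equation}

\section{Results}

Our first theorem bounds the probability of no overlap by the entropy.

\begin{teo}\label{source}
There is an absolute constant $c>0$ such that every stationary process of entropy $h$ over $q$ letters satisfies the following.
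\begin{itemize}
\item[a)] For every $N\ge1$,
$\displaystyle\ \pi_N\ge c\Big(\frac{H(X_1^N)}{N\log q}\Big)^2\ge c\Big(\frac h{\log q}\Big)^2$.
\item[b)] $\displaystyle\liminf_{N\to\infty}\pi_N\ge c\,\min\Big\{h^2,\frac h{\log q}\Big\}$.
\item[c)] If the process is ergodic, then
$\displaystyle\liminf_{N\to\infty}\frac{U(X_1^N)}{N^2}\ge c\Big(\frac h{\log q}\Big)^2$ almost surely.
\end{itemize}
\end{teo}

The qualitative part of the statement extends to countable alphabets.

\begin{cor}\label{atom}
Every stationary process over a finite or countable alphabet with positive (possibly infinite) Kolmogorov--Sinai entropy has $\inf_N\pi_N>0$.
If moreover $S_n$ converges in distribution, then the limiting law has an atom at zero.
\end{cor}

The next theorem is the deterministic statement. The length of the word does not appear in it.

\begin{teo}\label{code}
There is an absolute constant $C$ such that, for every $q\ge2$, the non-empty words over $q$ letters have a prefix-free binary code in which the codeword of $w$ has length at most
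\[
C\sqrt{U(w)}\,\log q .
\]
In particular, at most $q^{C\sqrt u}$ non-empty words satisfy $U(w)\le u$.
\end{teo}

The following proposition shows that only the constants can be improved in Theorem \ref{code} and in Theorem \ref{source}\,b).

\begin{prop}\label{sharp}
Let $q\ge2$.
\begin{itemize}
\item[a)] For $u\ge1$, at least $q^{\lfloor\sqrt u\rfloor}$ words over $q$ letters satisfy $U(w)\le u$.
If $6n\le u\le n^2$, then at least $2^{\lfloor\sqrt u/3\rfloor}$ binary words of length exactly $n$ do so.
\item[b)] For every $h\in(0,\log q]$ there is a stationary mixing Markov chain of finite order, over at most $q$ letters and with entropy at least $h$, such that
\[
\limsup_{N\to\infty}\pi_N\le5\min\Big\{h^2,\frac h{\log q}\Big\}.
\]
\end{itemize}
\end{prop}

\subsection{Examples}

Each term of the minimum has its own extremal source.

\begin{ex}[Rare letters]\label{rare}
Let the letters be independent.
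Each is drawn uniformly from $\A$ with probability $p$, and is set equal to a fixed letter otherwise.
By concavity, the entropy is at least $p\log q$.
For $n\ge2$,
\[
\P(S_n=0)\le\P(X_1\ne X_n)\le2p .
\]
\end{ex}

\begin{ex}[A coin with dead time]\label{dead}
Fix an integer $K\ge0$.
Toss a fair coin with faces $0$ and $1$, and insert $K$ zeros after each $1$.
The stationary version of this process is a mixing Markov chain of order $K$.
Its entropy is the frequency of the tosses, $h_K=2/(K+2)$.
We show in Section \ref{sharpproof} that
\begin{equation}\label{deadbound}
\limsup_{N\to\infty}\pi_N\le2h_K^2 .
\end{equation}
So a long string has different first and last letters with probability of order $1/K$, but on average it is unbordered only with probability of order $1/K^2$.
\end{ex}

\section{Tools for the proofs}

Throughout this section $w$ is a fixed word of length $n$, and $U=U(w)$.

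The first lemma shows that $U$ controls all pairs $(a,b)$, including those with $b\le a$.
It rests on the classical fact that a shortest overlap is unbordered \cite{Ni,Ga}.
It is a finite counterpart of the formula for $\lim\P(S_n=0)$ in \cite[Corollary 3.1]{AL}.

\begin{lem}\label{links}
Exactly $U-n$ pairs $(a,b)$ have no link.
For $M\ge1$, at most $2MU$ pairs have either no link or a link with at most $M$ occurrences.
\end{lem}

\begin{proof}
If two words both start at $a$ and end at $b$, the shorter is a prefix and a suffix of the longer.
So the link is unbordered, and it is the only unbordered word that starts at $a$ and ends at $b$.
Hence an unbordered word $z$ is the link of exactly $\occ(z)^2$ pairs.

Every pair with $a<b$ has a link, of length at most $b-a$.
These are exactly the linked pairs for which the occurrence starting at $a$ is equal to, or to the left of, the occurrence ending at $b$.
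Summing over unbordered $z$, we get
\[
\frac{n(n+1)}2=\sum_z\frac{\occ(z)(\occ(z)+1)}2,\qquad U=\sum_z\occ(z).
\]
Thus $\sum_z\occ(z)^2=n^2-(U-n)$, which is the first claim.
The second follows from $\sum_{\occ(z)\le M}\occ(z)^2\le MU$.
\end{proof}

We now define the merging procedure.
Merging the pairs $LR$ is the classical construction of a bisection of a free monoid \cite[Chapter 5]{Lo}.
It is used to build non-overlapping codes in \cite{SMM}, following Fimmel et al., and Lemmas \ref{nodes} and \ref{closed} adapt its known synchronization properties.
Left and right labels are also used for compression in \cite{Je}.
For our purpose the labels must be chosen according to their frequencies in $w$.

\begin{defn}\label{merge}
For each \emph{level} $t\ge0$ we partition $w$ into intervals, called \emph{blocks}, each labelled $L$ or $R$.
The blocks of level $0$ are the letters, and all of them are \emph{new}.
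To pass from level $t$ to level $t+1$, each $L$-block that is immediately followed by an $R$-block is merged with it into a new block.
The other blocks remain, with their labels.

The new blocks of a level are labelled as follows.
Take the words that they spell one at a time, by decreasing number of new blocks spelling them.
Give all new blocks that spell the current word the label carried so far by fewer blocks of this level.
Ties are broken arbitrarily.
\end{defn}

A \emph{node} is an interval that is a block at some level.
Its \emph{generation} is the first such level.
A node that is not a letter has a left child labelled $L$ and a right child labelled $R$.
Every interior point of a node $v$ separates the two children of a node contained in $v$.

Let $F_t$ be the set of starts of the $L$-blocks of level $t$, and let $E_t$ be the set of ends of the $R$-blocks of level $t$. Put
\[
\lambda_t=|F_t|,\qquad\rho_t=|E_t| .
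\]
The construction is symmetric under reversing $w$ and exchanging $L$ with $R$.
So each statement below has a \emph{mirror} version, which we also use.

\begin{lem}\label{nodes}
\begin{itemize}
\item[a)] At most one $R$-node starts at a given point.
A start $s$ lies in $F_t$ if and only if no $R$-node of generation at most $t$ starts at $s$.
In particular $F_{t+1}\subset F_t$.
\item[b)] If an $L$-node of generation $g$ is immediately followed by an $R$-node of generation $g'$, then they are the children of a node of generation $\max\{g,g'\}+1$.
\item[c)] Every occurrence of the word spelled by a node is a node, with the same generation and the same label.
\end{itemize}
\end{lem}

\begin{proof}
a) The nodes starting at $s$ are nested, and all but the largest are left children.
So only the largest can be labelled $R$.
If a block of level $t$ starts at $s$, the nodes of generation at most $t$ starting at $s$ are this block and some left children.
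Otherwise $s$ is interior to a block of level $t$, and a right child contained in that block starts at $s$.
The description of $F_t$ follows in both cases.

b) By a) and its mirror version, each of the two nodes can be merged only with the other.
So both are blocks at level $\max\{g,g'\}$, and they are merged at the next step.

c) This follows from b) by induction on the generation, since new blocks that spell the same word get the same label.
\end{proof}

The next lemma says that an overlap between a point of $F_t$ and a point of $E_t$ respects the blocks.

\begin{lem}\label{closed}
Suppose that a word $z$ has an occurrence starting in $F_t$ and an occurrence ending in $E_t$.
Then every occurrence of $z$ starts in $F_t$ and ends in $E_t$.
For each $r\le t+1$, every occurrence of $z$ is a union of blocks of level $r$, and all occurrences are divided in the same way.
\end{lem}

\begin{proof}
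Let $[s,e]$ spell $z$, and suppose that an $R$-node $v$ of generation at most $t$ starts at $s$.
If $v\subset[s,e]$, then by Lemma \ref{nodes}\,c) every occurrence of $z$ begins with such a node, so none starts in $F_t$.
Otherwise $e$ is interior to $v$.
Then an $L$-node of generation at most $t$ is contained in $[s,e]$ and ends at $e$, so no occurrence of $z$ ends in $E_t$.
Both cases are excluded. Hence $s\in F_t$, and by symmetry $e\in E_t$.

The occurrence is therefore a union of blocks of level $t$, the first labelled $L$ and the last labelled $R$.
The next step merges nothing across its endpoints.
So for $r\le t+1$ it is a union of blocks of level $r$.
These are the maximal nodes of generation at most $r$ that it contains, and they are determined by $z$ by Lemma \ref{nodes}\,c).
\end{proof}

As long as both labels are frequent, few different words are spelled by nodes.

\begin{lem}\label{dictionary}
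If $\rho_t>0$, the $R$-nodes of generation at most $t+1$ spell at most $2U/\rho_t$ different words.
\end{lem}

\begin{proof}
Let $v$ be such a word and let $b\in E_t$.
A non-empty proper prefix of $v$ ends with the word of an $L$-node of generation at most $t$, so it has no occurrence ending at $b$.
Hence, if $v$ occurs at $a$, every non-empty word that starts at $a$ and ends at $b$ begins with $v$.

If $v$ does not occur inside $[0,b]$, let $a$ be the start of any occurrence of $v$.
Then $(a,b)$ has no link.
Otherwise, let $a$ be the start of the last occurrence of $v$ inside $[0,b]$.
Then $[a,b]$ spells an unbordered word, since an overlap would give a later occurrence.

Different words $v$ give different points $a$, by Lemma \ref{nodes}.
So the pairs $(v,b)$ are mapped injectively into a set of $(U-n)+U$ pairs $(a,b)$.
\end{proof}

The following lemma collects what we gain from the choice of the labels.

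\begin{lem}\label{balance}
\begin{itemize}
\item[a)] For each $t$ there is a word $y_t^R$ spelled by all but at most $\lambda_t$ of the $R$-blocks of level $t$.
We call it the \emph{dominant} word of these blocks.
\item[b)] If $\rho_t\ge2\lambda_t$, then all nodes of generation $t+1$ are labelled $L$, and $\lambda_{t+1}=\lambda_t$.
\item[c)] If two different letters are labelled $R$, then $\lambda_0\ge n/3$.
\end{itemize}
\end{lem}

\begin{proof}
a) Suppose that some new word gets the label $R$ at level $t$, and let $y_t^R$ be the last one.
Just before it was labelled, the $R$-blocks were no more numerous than the $L$-blocks, which proves the claim.
Suppose now that no new word gets the label $R$.
If $t=0$, there are no $R$-blocks.
If $t>0$, then $\lambda_t=\lambda_{t-1}$ and every $R$-block was already present at level $t-1$, so we take $y_t^R=y_{t-1}^R$.

b) There are at most $\lambda_t$ merges, so at least $\lambda_t$ of the $R$-blocks remain.
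While some new block is unlabelled, there are fewer than $\lambda_t$ blocks labelled $L$.
Thus every new block is labelled $L$, and it replaces one $L$-block.

c) Another letter labelled $R$ is at least as frequent as the letter $y_0^R$ chosen in a).
Hence $\rho_0\le2\lambda_0$.
\end{proof}

The last lemma is needed only for the examples.

\begin{lem}\label{subst}
Let $\psi$ be the substitution $0\mapsto0$, $1\mapsto10$.
For every non-empty binary word $v$ and every $K\ge0$,
\[
U(\psi^K(v))\le U(v)+3|\psi^K(v)| .
\]
\end{lem}

\begin{proof}
An unbordered binary word of length at least two has the form $1\cdots0$ or $0\cdots1$.
An occurrence of the first form in $\psi(v)$ is the image of an interval of $v$ that spells an unbordered word beginning with $1$.
Let $\psi'$ be the substitution $0\mapsto0$, $1\mapsto01$, so that $0\psi(v)=\psi'(v)0$.
An occurrence of the second form is the $\psi'$-image of an interval of $v$ that spells an unbordered word ending with $1$.

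An interval of $v$ is counted twice here only if it is a single letter $1$, and $v$ has $|\psi(v)|-|v|$ such letters. Therefore
\[
U(\psi(v))-|\psi(v)|\le U(v)-|v|+2(|\psi(v)|-|v|).
\]
So $U(v)-3|v|$ does not increase when $\psi$ is applied.
\end{proof}

\section{Proofs}

\subsection{The reduction step}

Both theorems follow from the next proposition.

\begin{prop}\label{step}
For each alphabet of $q$ letters there is a map $\Phi$ with the following property.
For every word $w$, of length $n$ and with $U=U(w)$, there are a binary string $D$ and non-empty factors $z_1,\dots,z_J$ of $w$, with $0\le J=O(\log 2n)$, such that $w=\Phi(D,z_1,\dots,z_J)$ and
\[
|D|=O\Big(\sqrt U+\frac Un\log q\Big),\qquad
\sum_j\sqrt{U(z_j)}\le\frac{\sqrt U}2,\qquad
\sum_j|z_j|\le\frac n2 .
\]
\end{prop}

\begin{proof}
We describe $D$ and explain how a decoder recovers $w$.
Put $m=\sqrt U$.
Since $m\ge\sqrt n$, any $O(\log^2 2n)$ integers of size $O(n^2)$ can be written with $O(m)$ bits.
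We call such data \emph{parameters} and include them in $D$ without further accounting.

\medskip\noindent
\emph{Step 1. Two stopping levels.}
Let $\tau$ be the first level with $\lambda_\tau\rho_\tau\le2U$.
At any earlier level $t$, some pair in $F_t\times E_t$ has a link, by Lemma \ref{links}.
By Lemma \ref{closed} there is then a pair of blocks to merge.
Hence $\tau\le n$.

Let $\sigma$ be the first level $t$ such that $t=\tau$ or $\min\{\lambda_t,\rho_t\}\le m$.
At the cost of one bit we may pass to the mirror image, so we assume that
\[
\lambda:=\lambda_\sigma\le\rho_\sigma .
\]
Then $\lambda\le2m$.
If $\sigma\le t<\tau$, then $\lambda_t\le m$ and $\rho_t>2U/\lambda_t\ge2m$.
By Lemma \ref{balance}\,b),
\begin{equation}\label{late}
\text{the nodes of generation in }(\sigma,\tau]\text{ are labelled }L,
\quad\text{and}\quad \lambda_t=\lambda\ \text{ for }\sigma\le t\le\tau .
\end{equation}
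From now on we consider only nodes of generation at most $\tau$.

\medskip\noindent
\emph{Step 2. The reference words.}
Let $k(x)$ be the least integer $k\ge0$ with $x\le2^km$.
The levels $t<\tau$ with $k(\lambda_t)=k$ form an interval.
If it is not empty, we call it the \emph{$L$-epoch of index $k$}.
The \emph{$R$-epochs} are defined in the same way from $\rho_t$.
The only possible epoch of index $0$ is the $L$-epoch $\sigma\le t<\tau$.
Within an $L$-epoch, $\lambda_t$ varies by a factor of at most two, and so does $\rho_t$ within an $R$-epoch.

An epoch of index $k$ is given the threshold $M=144(k+1)^4$, except that the epochs containing level $0$ are given $M=144$.

Consider an $L$-epoch, with threshold $M$ and last level $t^*$.
We choose for it an \emph{anchor} $a\in F_{t^*}$.
At all levels of this epoch, an end $e$ is called \emph{good} if $(a,e)$ has a link with more than $M$ occurrences, and \emph{bad} otherwise.
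By Lemma \ref{links}, we can choose $a$ so that at most $2MU/\lambda_{t^*}$ ends are bad. Put
\[
\beta_k=(k+1)^42^{-k}m .
\]
The number of bad ends at a level $t<\tau$ is then
\begin{equation}\label{bad}
O(\beta_k)\ \text{ if }k=k(\lambda_t)\ge1,\qquad
O(U/\lambda_t)\ \text{ if }k(\lambda_t)=0\text{ or }t=0 .
\end{equation}
The \emph{reference word} of the epoch is the longest unbordered word that starts at $a$ and has more than $M$ occurrences, if there is one.

In the mirror way, each $R$-epoch has an anchor in $E_{t^*}$ and a reference word ending there.
It determines good and bad starts, which satisfy (\ref{bad}) with $\rho_t$ in place of $\lambda_t$.
At level $\tau$ we declare all starts and all ends bad.

Let $z_1,\dots,z_J$ be the reference words. There are $O(\log2n)$ of them.
A reference word $z$ has more than $M$ disjoint occurrences, so $U(z)\le U/M$ and $|z|\le n/M$.
The sum of $M^{-1/2}$ over all epochs is at most $2(1+\pi^2/6)/12<1/2$.
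This gives the two required bounds on the $z_j$.

Suppose that $e\in E_t$ is good at level $t$, and let $a$ be the corresponding anchor.
The \emph{match} of $e$ is the occurrence ending at $e$ of the link of $(a,e)$.
It spells a prefix of the reference word.
Since $a\in F_t$, Lemma \ref{closed} shows that
\begin{equation}\label{match}
\text{the match is a union of blocks of level }r,\text{ for every }r\le t+1 .
\end{equation}
A good start $s\in F_t$ has a match with the mirror properties.

\medskip\noindent
\emph{Step 3. The nodes inside the reference words.}
By Lemma \ref{nodes}\,b) and c), the decoder can rebuild all nodes inside the reference words, generation by generation, provided that it knows their labels.
Beyond generation $\sigma$ the labels are given by (\ref{late}).
Up to generation $\sigma$, the decoder reads one bit of $D$ each time it meets a node whose word it has not met before.

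If $\sigma>0$, then $\lambda_{\sigma-1}$ and $\rho_{\sigma-1}$ exceed $m$, and Lemma \ref{dictionary} and its mirror version bound the number of these bits by $4m$.
If $\sigma=0$, Lemma \ref{balance}\,a) bounds it by $2\lambda+1$.
So this step costs $O(m)$ bits.

\medskip\noindent
\emph{Step 4. Cutting $w$ into pieces.}
A node of generation $t+1\ge1$ is \emph{exceptional} if its start and its end are both bad at level $t$.
An $L$-node is determined by its end, and an $R$-node by its start.
By (\ref{bad}), the number of exceptional nodes of generation at most $\sigma$ is therefore $O(\sum_k\beta_k)=O(m)$.
If $\sigma<\tau$, the number of those of later generation is $O(U/\lambda)$, by (\ref{late}) and (\ref{bad}).

Begin with the blocks of level $\tau$.
As long as one of the current intervals is an exceptional node of generation greater than $\sigma$, replace it by its two children.
By (\ref{late}), the result is a partition of $w$ into $\lambda$ nodes labelled $L$ and some $R$-blocks of level $\sigma$.
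Suppose that $x'$ of these intervals spell $y_\sigma^R$ and that $x$ do not.
Lemma \ref{balance}\,a) gives $x\le2\lambda$.
If $\lambda>0$, then $x'\le\rho_\tau+O(U/\lambda)=O(U/\lambda)$.
In all cases $xx'=O(U)$, and so
\[
\binom{x+x'}{x}=\sum_j\binom xj\binom{x'}j\le\sum_j\frac{(xx')^j}{(j!)^2}\le\exp\big(2\sqrt{xx'}\big)=2^{O(m)} .
\]
With $O(m)$ bits we record which intervals spell $y_\sigma^R$, and we discard all of these except the first.
At most $2\lambda+1$ intervals remain. We call them \emph{roots}.

Inside the roots, continue to replace exceptional nodes by their children for as long as possible.
The resulting intervals are the \emph{pieces}.
Only nodes of generation at most $\sigma$ are split now, so there are $O(m)$ pieces.
Their grouping into roots costs $O(m)$ bits.
It remains to describe the word spelled by each piece.

No piece is exceptional, and each piece is either a block of level $\tau$ or a child of an exceptional node.

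\medskip\noindent
\emph{Step 5. Sorting the pieces into classes.}
Let $v=[s,e]$ be a piece labelled $R$, of generation $g$.
There is a level $t_1\le\tau$ at which $v$ is a block and $e$ is bad.
Indeed, either $v$ is a block of level $\tau$, or it is the right child of an exceptional node and has the same end.
Let $t\le t_1$ be the first level, not smaller than $\max\{g-1,0\}$, at which $e$ is bad.
The \emph{index} of $v$ is $k=k(\lambda_t)$ if $t<\tau$, and $k=0$ if $t=\tau$.
Exactly one of the following cases holds.

\begin{itemize}
\item[(A)] $g\ge1$ and $t=g-1$.
Since $v$ is not exceptional, its start $s\in F_t$ is good at level $t$.
By (\ref{match}), the match of $s$ contains $v$.
Since $v$ is labelled $R$, Lemma \ref{balance}\,b) gives $\rho_t<2\lambda_t$.
So the $R$-epoch that provides the match has index at most $k+1$.
\item[(B)] $t>\max\{g-1,0\}$.
Then $v$ is a block of level $t$, and $e\in E_t\subset E_{t-1}$ is good at level $t-1$.
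By (\ref{match}), $v$ is the last block of level $t$ in the match of $e$.
Since the status of $e$ changes at $t$, either $t$ is the first level of an $L$-epoch or $t=\tau$.
\item[(C)] $g=t=0$. The piece is a letter whose end is bad at level $0$.
\end{itemize}
Pieces labelled $L$ are treated in the mirror way.

Different pieces have different ends and different starts.
So the number of pieces of index $k$ is $O(\beta_k)$.
For $k\ge1$ this follows from (\ref{bad}), and for $k=0$ from Step 4.

Two pieces belong to the same \emph{class} if they have the same label, case and index, and satisfy the following further condition.
In case (A), their matches come from the same epoch.
In case (B), they have the same $t$, and either both or neither spell the dominant word of their label at level $t$.
There are $O(k+1)$ classes of index $k$, and each can be named with $O(k+1)$ bits.
We list the classes of the pieces from left to right. This costs $O(\sum_k(k+1)\beta_k)=O(m)$ bits.

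There are $O(\log^2 2n)$ classes in all, so a bounded number of integers for each class can be given as parameters.
We give in this way the level and the reference word used by each class.
In case (B) we also give the position of the dominant word in that reference word, if it occurs there.
This already describes the pieces of case (B) that spell a dominant word.

\medskip\noindent
\emph{Step 6. The letters.}
Consider the pieces of case (C) labelled $R$.
If only one letter is labelled $R$, we write it once.
Otherwise $\lambda_0\ge n/3$, by Lemma \ref{balance}\,c).
The number of these pieces is then $O(U/\lambda_0)=O(U/n)$.
This follows from (\ref{bad}) if $\tau>0$, and from $\lambda_0\rho_0\le2U$ if $\tau=0$.
We write all of them.
Together with the mirror case, this costs $O((U/n)\log q)$ bits.

\medskip\noindent
\emph{Step 7. Copying from the reference words.}
Fix one of the remaining classes, of index $k$.
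We choose a level $r$ and \emph{mark} some blocks of that level.

In case (A) with label $R$, let $r$ be the first level of the $L$-epoch of index $k$, and mark all $L$-blocks of level $r$.
There are at most $2^km$ of them.
The match of each piece begins with a marked block, and the piece is the only $R$-node that starts where this block starts.
Label $L$ is the mirror case.

In case (B), let $r=t$, and mark the blocks of level $r$ that have the label of the class and do not spell the dominant word.
If $t<\tau$, there are at most $2^km$ of them, by Lemma \ref{balance}\,a) or its mirror version.
If $t=\tau$, there are at most $\lambda\le2m$, for either label.
Here the piece is itself a marked block.

Up to mirror image, we are always in the following situation.
\begin{itemize}
\item At most $\Delta=\lfloor2^{k+1}m\rfloor$ blocks of level $r$ are marked, and whether a block is marked depends only on its word.
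\item The pieces $v_1,\dots,v_\nu$ of the class, taken from left to right, are final segments of matches $Z_1,\dots,Z_\nu$. These spell prefixes of one reference word $z$.
\item Each $Z_i$ is a union of blocks of level $r$, and its last block is marked. Depending on the class, $v_i$ is either this block or the only $L$-node with the same end.
\end{itemize}

Let $Z_i'$ be one of $Z_i,\dots,Z_\nu$ with leftmost start. It contains $Z_i$.
Let $d_i$ be the number of marked blocks of $w$ to the left of $Z_i'$.
Let $p_i$ be the number of marked blocks of $w$ up to the end of $v_i$.
Both $(d_i)$ and $(p_i)$ are non-decreasing sequences in $\{0,\dots,\Delta\}$.

These two sequences determine the words of the pieces.
Indeed, $Z_i'$ spells a prefix of $z$.
By Lemmas \ref{nodes}\,c) and \ref{closed}, this prefix has the same nodes and the same blocks of level $r$ as $Z_i'$.
The decoder lists the maximal nodes of generation at most $r$ in $z$. On this prefix they are exactly the blocks of level $r$.
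It finds the $(p_i-d_i)$-th marked one.
The word of $v_i$ is the word of this block or, depending on the class, of the $L$-node with the same end.

The two sequences can be written with
\[
2\Big\lceil\log\binom{\nu+\Delta}{\nu}\Big\rceil\le2+2\nu\log\big(3(1+\Delta/\nu)\big)
\]
bits.
The right side increases with $\nu$.
Since $\nu=O(\beta_k)$ and $\Delta/\beta_k\le2\cdot4^k$, it is $O(1+(k+1)\beta_k)$.
Summing over the classes, the total cost of this step is
\[
O(\log^2 2n)+O\Big(\sum_{k\ge0}(k+1)^2\beta_k\Big)=O(m).
\]

The decoder now knows every piece, hence every root, hence $w$.
Step 6 used $O((U/n)\log q)$ bits, and everything else used $O(m)$ bits.
\end{proof}

\subsection{Proof of Theorem \ref{code}}

We define the codeword of $w$ by induction on $|w|$, using Proposition \ref{step}.
It consists of $J$ and $D$ in self-delimiting form, followed by the codewords of the shorter words $z_1,\dots,z_J$.
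A decoder reading from left to right knows where to stop and recovers $w$, so the code is prefix-free.

Since $U/n\le\sqrt U$, the first part has length at most $C_1\sqrt U\log q$, with $C_1$ absolute.
Take $C=2C_1$. By induction, the whole codeword has length at most
\[
C_1\sqrt U\log q+C\log q\sum_j\sqrt{U(z_j)}\le C\sqrt U\log q .
\]
The bound on the number of words follows from Kraft's inequality. \qed

\subsection{Proof of Theorem \ref{source}}

The entropy of a random word is at most its mean length in a prefix-free code.
By Theorem \ref{code}, Jensen's inequality and (\ref{mean}),
\[
hN\le H(X_1^N)\le C\log q\;\E\sqrt{U(X_1^N)}\le CN\sqrt{\pi_N}\,\log q .
\]
This proves a).

For b), suppose first that the process is ergodic.
Fix $\ell\ge1$, and take a prefix-free code in which each word $v\in\A^\ell$ of positive probability has length $f(v)=\lceil-\log\P(X_1^\ell=v)\rceil$. Put
\[
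\varepsilon_\ell=\frac1\ell\,\E\big(f(X_1^\ell)-\ell h\big)_+ .
\]
By the $L^1$ form of the Shannon--McMillan theorem, $\varepsilon_\ell\to0$.

Apply Proposition \ref{step} to $X_1^N$.
We describe $X_1^N$ by giving $D$, the position of one occurrence of each $z_j$, and the codewords of those segments $X_{i\ell+1}^{(i+1)\ell}$, $0\le i<\lceil N/\ell\rceil$, that meet these occurrences.
There are at most $N/(2\ell)+2J$ such segments.
Each costs at most $\ell h$ bits plus its excess $(f-\ell h)_+$.
We bound the total excess by the sum over all the segments.
Taking expectations and using (\ref{mean}), we obtain
\[
hN\le C_2N\big(\sqrt{\pi_N}+\pi_N\log q\big)+\frac{hN}2+\varepsilon_\ell N+o(N),
\]
with $C_2$ absolute.
Write $\underline\pi=\liminf_N\pi_N$.
Let $N\to\infty$ along a sequence with $\pi_N\to\underline\pi$, and then let $\ell\to\infty$. This gives
\begin{equation}\label{entropy}
h\le2C_2\big(\sqrt{\underline\pi}+\underline\pi\log q\big).
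\end{equation}

For a general stationary process, integrate (\ref{entropy}) over the ergodic decomposition.
The entropy is the integral of the entropies of the components.
By Fatou's lemma, $\underline\pi$ is at least the integral of its values on the components.
The right side of (\ref{entropy}) is increasing and concave in $\underline\pi$, so (\ref{entropy}) holds in general.
One of its two terms is at least $h/2$, and b) follows.

For c) we may assume that $h>0$.
By Theorem \ref{code}, at most $2^{Nh/3}$ words satisfy $U(w)\le(Nh/(3C\log q))^2$.
Among them, the words of length $N$ with probability at most $2^{-2Nh/3}$ have total probability at most $2^{-Nh/3}$.
By the Borel--Cantelli lemma, almost surely $X_1^N$ is such a word for only finitely many $N$.
By the Shannon--McMillan--Breiman theorem, almost surely $X_1^N$ has probability at most $2^{-2Nh/3}$ for all large $N$.
This proves c). \qed

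\subsection{Proof of Corollary \ref{atom}}

If the alphabet is infinite, enumerate it and identify all letters after the first $q-1$.
As $q\to\infty$, the entropy of the resulting process increases to the entropy of $X$, so it is positive for some $q$.
A word whose image is unbordered is itself unbordered.
Thus Theorem \ref{source}\,a) gives $\inf_N\pi_N>0$, for finite and for countable alphabets.
If $S_n$ converges in distribution, then $\pi_N$ converges to the mass of the limiting law at zero. \qed

\subsection{Proof of Proposition \ref{sharp}}\label{sharpproof}

Every word of length $\lfloor\sqrt u\rfloor$ has $U(w)\le u$. This is the first claim of a).

For the second, put $r=\lfloor\sqrt u/3\rfloor$ and $K=\lfloor n/r\rfloor-2\ge0$.
Take a word with $r$ zeros and $r$ ones, and append $n-(K+2)r<r$ zeros to it. Call the result $v$.
Then $\psi^K(v)$ has length $n$, and Lemma \ref{subst} gives
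\[
U(\psi^K(v))\le\tfrac92r^2+3n\le u .
\]
Since $\psi$ is injective, we obtain $\binom{2r}r\ge2^r$ different words.

We now prove (\ref{deadbound}).
In Example \ref{dead}, $X_1^N$ is a factor of a word $\psi^K(v)$ of length at most $N+2K$, where $v$ lists the corresponding tosses.
By the law of large numbers, $|v|/N\to h_K$ almost surely.
Lemma \ref{subst} and bounded convergence give
\[
\E\,U(X_1^N)\le\big(h_K^2/2+o(1)\big)N^2 ,
\]
and (\ref{deadbound}) follows from (\ref{mean}).

To prove b), suppose first that $h\le1/\log q$, so that the minimum is $h^2$.
Since $h_0=1$ and $h_K/h_{K+1}\le3/2$, some $K$ satisfies $h\le h_K\le3h/2$.
Example \ref{dead} then has $\limsup\pi_N\le9h^2/2$.
If $h>1/\log q$, use Example \ref{rare} with $p=h/\log q$. \qed

\section{No bound for individual lengths}

We finish by showing that Theorem \ref{source} needs the average over $n$.

\begin{prop}
There is a binary stationary ergodic process of entropy $1/6$ such that $\P(S_n=0)=0$ for all $n\ge9$ with $n\equiv3\pmod6$.
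\end{prop}

\begin{proof}
Concatenate independent uniform choices from $\{100000,\,010000\}$, and shift the origin uniformly among six consecutive positions.
The process is stationary and ergodic, with entropy $1/6$.
Every $1$ is preceded and followed by at least four zeros.
Number the positions so that the ones lie at residues $0$ or $1$ modulo $6$.

Take a string of length $n\ge9$ with $n\equiv3\pmod6$.
If it begins with $1$, its last position has residue $2$ or $3$.
It therefore ends with $10^i$ for some $1\le i\le3$, and this word is also a prefix.
If it ends with $1$, its first position has residue $4$ or $5$.
It therefore begins with $0^i1$ for some $1\le i\le3$, and this word is also a suffix.
In the remaining case it begins and ends with $0$.
\end{proof}

\end{document}
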